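# Sharp recovery thresholds for convex non-metric multidimensional scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies when the trace-regularized convex model of non-metric multidimensional scaling recovers the points behind a ranking of distances. The $n$ points are sampled independently from a bounded, sufficiently decaying density with convex support in $\mathbb R^d$. The ranking is noiseless and covers all pairs or a random set of $\omega(n)$ pairs, and the model compares consecutive pairs. We identify the large-sample limit of the optimal Euclidean distance matrices and derive a Fourier test for recovery. For every log-concave density supported on the whole plane, recovery holds exactly when the normalized trace weight is at least the ratio $\mathbb E\|x-x'\|^4/(\mathbb E\|x-x'\|^2)^2$. Below this threshold, the solution stays away from the distance matrices of every fixed embedding dimension. For isotropic Gaussian data we find the threshold in all dimensions. In particular, trace minimization with hard margins recovers such a sample if and only if $d\ge6$.

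## 1 Introduction

Non-metric multidimensional scaling (NMDS) reconstructs points from the order of their pairwise distances [12, 16]. Suppose that $m$ pairs $e_1,\dots,e_m$ of $n$ objects are listed by increasing distance. The convex model of Agarwal et al. [1] is

$$
\text{minimize}\quad \sum_{k=1}^{m-1}\max\{0,\,1+X_{e_k}-X_{e_{k+1}}\}+\frac{2\lambda}{n-1}\,\mathbf{tr}\,Y. \tag{1}
$$

The variable $X$ is a Euclidean distance matrix (EDM), and $Y$ is its centered Gram matrix. The trace term is meant to produce a low-dimensional realization.

Jiang and Yao [9] solve this model by a primal–dual method that truncates each EDM projection to low rank. Their NMDS experiments have $\binom n2-1$ comparisons, as (1) does for a complete ranking. They motivate truncation by the possibility of a low-dimensional optimum, and they point out that $\lambda$ is hard to tune. They also report that truncation gives visibly cleaner embeddings than exact projections do. These observations raise a question about the model itself. If the ranking comes from points in $\mathbb R^d$, for which $\lambda$ does (1) return those points?

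**Contributions.** We study this question for random points and noiseless rankings, with $d$ fixed and $n\to\infty$. Section 3.1 gives the sampling assumptions. Let $S$ be the squared distance between two sample points, and let $\kappa=\mathbb ES^2/(\mathbb ES)^2$. The value $\lambda=0$ denotes the hard-margin limit.

- The normalized optimal EDM approaches $F(\|x_i-x_j\|^2)$, where $F$ solves a convex problem over functions of one variable (Theorem 1). The limit is the same for complete rankings and for rankings of $\omega(n)$ random pairs.
- A one-parameter family of inequalities tests whether $F$ is linear (Theorem 2). If one of them is reversed and $d\ge2$, no EDM of bounded embedding dimension is close to the solution.
- For log-concave densities supported on the plane or on a disc, the threshold for recovery is exactly $\lambda=\kappa$. For other convex planar supports, $\lambda<\kappa$ fails and $\lambda\ge2\kappa$ succeeds (Theorem 3). For bounded supports these statements require $\lambda<\mathrm{diam}^2/\mathbb ES$.
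- For isotropic Gaussian data, recovery holds if and only if $\lambda\ge\lambda_d^\star$ (Theorem 4). Below the threshold, keeping the leading $d$ principal components does not remove the error.

| $d$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| $\lambda_d^\star$ | 3 | 2 | 1.64… | 1.28… | 0.86… | 0 |

Finally, $\lambda\ge6\kappa$ suffices in every dimension $d\ge2$ if the support is $\mathbb R^d$ and $S$ has a continuous, strictly unimodal density (Theorem 5).

**Related work.** Consistency and error rates are known for configurations that satisfy the comparisons and are *required* to lie in $\mathbb R^d$ [2, 3, 7, 10]. That requirement is nonconvex, and (1) omits it. Jain, Jamieson and Nowak [8] analyze convex estimators, with recovery guarantees for noisy comparisons under a known noise model. Damrich and Kobak [6] study the noise tolerance of NMDS and a stochastic implementation. We know of no earlier large-sample limit or recovery threshold for (1). The closest work in approach is the analysis of maximum variance unfolding by Arias-Castro and Pelletier [4].

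Our proofs use the theory of metric transforms of Schoenberg and von Neumann [15, 17] and the extension theorems of Krein and Rudin [11, 14]. We also borrow the additive-constant correction of Lingoes [13] and a random projection argument from learning theory [5].

**Outline.** Section 2 describes the functions that transform squared distances into EDMs. Section 3 derives the limit problem, and Section 4 gives its optimality conditions. The thresholds are computed in Section 5.

## 2 Euclidean distance matrices and variograms

Let $\mathbb D^n$ be the cone of $n\times n$ matrices with entries $\|y_i-y_j\|^2$, for vectors $y_i$ of any dimension. Equivalently, $D\in\mathbb D^n$ if $D$ is symmetric, has zero diagonal, and satisfies $a^TDa\le0$ whenever $\sum_ia_i=0$.

**Bessel functions.** For $\theta$ uniform on the unit sphere of $\mathbb R^d$, put $\psi_d(u)=\mathbb E\cos(\sqrt u\,\theta_1)$. Then

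$$
\psi_1(u)=\cos\sqrt u,\quad \psi_2(u)=J_0(\sqrt u),\quad \psi_4(u)=\frac{2J_1(\sqrt u)}{\sqrt u},\quad \psi_d'=-\frac{\psi_{d+2}}{2d}. \tag{2}
$$

We use the following standard facts [18]. The first positive zero $z_d=j_{d/2-1,1}^2$ of $\psi_d$ increases with $d$. The product formula gives $\psi_d(u)\le e^{-u/(2d)}$ on $[0,z_d]$. Successive extrema do not increase in magnitude. Thus $\psi_d$ attains its minimum $-\beta_d$ at $z_{d+2}$, and $|\psi_d|\le\beta_d$ beyond $z_d$.

Since $\psi_{d+1}$ is a scale mixture of $\psi_d$, the numbers $\beta_d$ are nonincreasing. Their first values satisfy

$$
\beta_1=1,\qquad\beta_2<0.41,\qquad\beta_3<0.22,\qquad\beta_4<0.14 .
$$

Rayleigh's identity $\sum_kj_{\nu,k}^{-4}=1/(16(\nu+1)^2(\nu+2))$ gives

$$
z_{d+4}\ge(d+4)\sqrt{2(d+6)}\ge5.8(d+2). \tag{3}
$$

We also need

$$
|u\,\psi_{d+2}(u)|\le1.07\,d\qquad(d\ge3). \tag{4}
$$

Indeed, $|x^2\psi_5(x^2)|=3|x^{-1}\sin x-\cos x|\le3.21$. Moreover $\psi_{d+2}(u)=\mathbb E\psi_5(uB)$, where $B$ is the squared length of five coordinates of a uniform unit vector in $\mathbb R^{d+2}$, and $\mathbb EB^{-1}=d/3$.

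**Variograms.** Let $U\subseteq\mathbb R^d$ be open and convex, with diameter $\Delta\le\infty$. A *variogram* is a continuous function $F$ on $[0,\Delta^2)$ such that $[F(\|p_i-p_j\|^2)]$ is an EDM for all finite sets of points in $U$. We denote the cone of variograms by $\mathcal V$. It contains every function

$$
F(s)=cs+\int_{(0,\infty)}\big(1-\psi_d(ts)\big)\,d\nu(t),\qquad c\ge0,\quad\nu\ge0,\quad\int\min\{1,t\}\,d\nu<\infty. \tag{5}
$$

Examples are $\sqrt s$ and $1-e^{-s/2}$.

**Lemma 1.** *Let $F\in\mathcal V$.*

*(a) If $U$ is $\mathbb R^d$ or a ball, then $F$ has the form (5).*

*(b) For every $U$, $F$ has the form (5) with $\psi_1$ in place of $\psi_d$. In particular, $F(s)=O(1+s)$.*

*(c) If $d\ge2$ and $F$ is not linear, then the EDMs generated by $F$ have unbounded embedding dimension.*

*Proof.* (a) For $\tau>0$, the kernel $e^{-\tau F(\|p-q\|^2)}$ is positive definite on $U$ [15]. The theorems of Krein ($d=1$) and Rudin [11, 14] state that a continuous radial positive definite kernel on a ball extends to one on $\mathbb R^d$. Bochner's theorem therefore gives measures $\nu_\tau$ with

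$$
\int(1-\psi_d(ts))\,d\nu_\tau(t)=\frac{1-e^{-\tau F(s)}}{\tau}\le F(s).
$$

The average of $1-\psi_d(ts)$ over $s\in[0,\epsilon]$ is at least a constant times $\min\{1,t\epsilon\}$. Since $F$ is continuous and $F(0)=0$, the measures $\min\{1,t\}\,d\nu_\tau$ are bounded and tight on $[0,\infty)$. A weak limit as $\tau\to0$ gives (5), where an atom at zero gives the linear term.

(b) The set $U$ contains segments of every length below $\Delta$. Apply (a) to an interval of length $\Delta$.

(c) Take the representation (5) on a ball inside $U$. If $\nu=0$, then $F$ is linear near zero. On a finely and evenly divided segment, every interior division point is then realized as the midpoint of its neighbors, so $F$ is linear everywhere. Hence $\nu\ne0$.

For distinct collinear points $p_k$ in the ball and $a\ne0$ with $\sum_ka_k=0$,

$$
-\sum_{k,l}a_ka_lF(\|p_k-p_l\|^2)\ge\int\mathbb E\Big|\sum_ka_ke^{\mathrm i\sqrt t\langle\theta,p_k\rangle}\Big|^2d\nu(t)>0 .
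$$

The last step holds because a nonzero exponential sum has isolated zeros, and a coordinate of $\theta$ has a density when $d\ge2$. Thus any number of such points have an affinely independent realization. □

## 3 The large-sample limit of convex NMDS

### 3.1 Problem formulation

The following assumptions apply in the rest of the paper.

- The points $x_1,x_2,\dots$ are independent with density $f$. The density is positive on an open convex set $U\subseteq\mathbb R^d$, vanishes elsewhere, and satisfies $f(x)\le C(1+\|x\|)^{-d-5}$.
- Each pair among the first $n$ points is observed independently with probability $p=p_n\le1$, where $np_n\to\infty$. The observed pairs $e_1,\dots,e_m$ are sorted by $s_{ij}=\|x_i-x_j\|^2$.

Every log-concave density satisfies the first assumption. Let $H$ and $h$ be the distribution function and density of $S=s_{12}$, and put

$$
\mu=\mathbb ES,\qquad\kappa=\mathbb ES^2/\mu^2,\qquad\lambda_{\max}=\Delta^2/\mu .
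$$

The part of any sphere inside a ball of radius $R$ has area $O(R^{d-1})$. Summing over dyadic balls shows that the density of $\|x-x_1\|$ is bounded by a constant $M$, uniformly in $x$.

Write $T_n(D)$ for the average of $D_{ij}$ over all pairs. With $D=X/m$ and weight $\lambda_n>0$, problem (1) becomes

$$
\underset{D\in\mathbb D^n}{\text{minimize}}\quad L_n(D)+\lambda_nT_n(D),\qquad L_n(D)=\sum_{k=1}^{m-1}\Big(\frac1m+D_{e_k}-D_{e_{k+1}}\Big)_+ . \tag{6}
$$

We assume that $\lambda_n\to\lambda\in[0,\infty)$. A *solution sequence* consists of EDMs whose objective values are within $o(\lambda_n)$ of the minimum. For $\lambda=0$ we also admit solutions of the *hard-margin problem*, which minimizes $T_n(D)$ subject to $L_n(D)=0$.

A ranking does not determine scale, so we measure the error by

$$
\operatorname{err}(D)=T_n\Big(\Big|\frac{D}{T_n(D)}-\frac{s}{T_n(s)}\Big|\Big).
$$

We say that *recovery holds* if, almost surely, $\operatorname{err}\to0$ for every solution sequence. We say that *recovery fails* if, almost surely, $\liminf\operatorname{err}>0$ for every solution sequence.

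**The limit problem.** Let $L(F)$ be the total increase of $H-F$:

$$
L(F)=\sup_{0\le t_0<\dots<t_k<\Delta^2}\ \sum_{i=1}^k\big((H-F)(t_i)-(H-F)(t_{i-1})\big)_+ .
$$

For absolutely continuous $F$ this equals $\int(h-F')_+\,ds$. The limit problem is

$$
\begin{aligned}
&\underset{F\in\mathcal V}{\text{minimize}}\quad\Phi(F)=L(F)+\lambda\,\mathbb EF(S)&&\text{if }\lambda>0,\\
&\underset{F\in\mathcal V}{\text{minimize}}\quad\mathbb EF(S)\quad\text{subject to }L(F)=0&&\text{if }\lambda=0 .
\end{aligned} \tag{7}
$$

### 3.2 Convergence analysis

Let $N=\binom n2$. Let $P_n$ and $\hat P_n$ be the uniform distributions on all pairs and on the observed pairs, and let $H_n$ be the distribution function of $s_{ij}$ under $\hat P_n$.

By the strong law and Chernoff's bound, the following hold almost surely: $m=pN(1+O(n^{-1/3}))$, $H_n\to H$ uniformly, and the law of $s_{ij}$ under $P_n$ converges to that of $S$ together with its mean. By Lemma 1(b), $T_n(F(s))\to\mathbb EF(S)$ then holds for all $F\in\mathcal V$ simultaneously.

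Consecutive distances have irregular gaps, and $L_n$ is sensitive to them. The first lemma evens out the gaps at negligible cost.

**Lemma 2.** *Almost surely, for every $F\in\mathcal V$ there are $D\in\mathbb D^n$ with $L_n(D)\le L(F)$ for large $n$ and $T_n(D)\to\mathbb EF(S)$.*

*Proof.* Divide the range of $\sqrt s$ into cells of length $w=n^{3/4}/(pN)$, and count the observed pairs in one cell. Conditionally on one endpoint, a pair contributes with probability at most $Mpw=O(n^{-5/4})$.

Expand the sixteenth central moment of the count as a sum over multigraphs with sixteen edges. A term vanishes if some component is a single edge, so at most eight components occur. Integrating along a spanning tree shows that the components with $v\ge2$ vertices contribute $O(n^vn^{-5(v-1)/4})=O(n^{3/4})$ in total. The moment is therefore $O(n^6)$, and a deviation of $n^{5/8}$ has probability $O(n^{-4})$.

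Eventually all distances are at most $n$, and $O(n^{9/4})$ cells cover this range. Put $\delta=2n^{-1/8}$ and $K(s)=H(s)+\delta\sqrt s$. By the Borel–Cantelli lemma, for large $n$ the increment of $H_n$ on every cell is at most that of $K$.

Let $\tilde H$ agree with $H_n$ at the cell endpoints and be an affine function of $K$ on each cell. Then $K-\tilde H$ is nondecreasing and $|H_n-\tilde H|\le(M+\delta)w$. Set $E_{ij}=(H_n-\tilde H)(s_{ij})$ on observed pairs, and $E_{ij}=0$ otherwise. Every row has $O(np+\log n)$ observed entries, so the spectral norm satisfies $\|E\|=O(n^{-1/4}\log n)$. Define

$$
D_{ij}=F(s_{ij})+\delta\sqrt{s_{ij}}+E_{ij}+\|E\|\quad(i\ne j),\qquad D_{ii}=0 .
$$

If $\sum_ia_i=0$, the last two terms contribute $a^TEa-\|E\|\|a\|^2\le0$ to $a^TDa$. Hence $D\in\mathbb D^n$, and $T_n(D)\to\mathbb EF(S)$.

On observed pairs, $D=H_n-(H-F)+(K-\tilde H)+\|E\|$. Each gap $D_{e_{k+1}}-D_{e_k}$ is thus at least $1/m$ minus the corresponding increment of $H-F$. This gives $L_n(D)\le L(F)$. □

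The next lemma passes between observed pairs and all pairs.

**Lemma 3.** *Almost surely the following holds for all rational $B,\eta,\alpha>0$ and all step functions $g$ with finitely many rational breakpoints and values. For large $n$, every $D\in\mathbb D^n$ with $T_n(D)\le B$ satisfies*

$$
P_n\big(|D-g(s)|>\alpha+2\eta\big)\le\hat P_n\big(|D-g(s)|>\alpha\big)+8\eta,
$$

*and also the inequality with $P_n$ and $\hat P_n$ exchanged.*

*Proof.* Take a centered realization $y_i$ of $D$, and mark the at most $\eta n$ points with $\|y_i\|^2>B/\eta$. A normalized Gaussian map $\Pi$ into $\mathbb R^k$ satisfies

$$
\mathbb E\big|\|\Pi v\|^2-\|v\|^2\big|\le\sqrt{2/k}\,\|v\|^2 .
$$

For $k=k(B,\eta)$ large, Markov's inequality gives a map $\Pi$ with two properties. The unmarked pairs whose squared distance changes by more than $\eta/2$ have mass at most $\eta$ under both $P_n$ and $\hat P_n$. Also, at most $\eta n$ unmarked points have $\|\Pi y_i\|^2>2B/\eta$.

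Mark those points too. Round the remaining images to points $\hat y_i$ of a finite grid $\Lambda=\Lambda(B,\eta)$, changing squared distances by at most $\eta/2$. There are at most $(|\Lambda|+1)^n$ patterns of marks and grid points.

Given the $x_i$, each pattern defines two sets: the pairs containing a marked point, and the unmarked pairs with $\big|\|\hat y_i-\hat y_j\|^2-g(s_{ij})\big|>\alpha+\eta$. The two measures of a fixed set differ by more than $\eta$ with probability at most $4e^{-c\eta^2pN}$. Since $pN/n\to\infty$, eventually they differ by at most $\eta$ on all these sets.

For the pattern obtained from $D$, the first set has mass at most $5\eta$ under either measure. Comparing the masses of the second set costs $\eta$, and the distorted pairs cost $2\eta$. □

**Theorem 1.** *Problem (7) has a solution. Almost surely, every subsequence of a solution sequence has a further subsequence along which*

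$$
T_n\big(|D-F(s)|\big)\to0
$$

*for some solution $F$ of (7).*

*Proof.* Let $v^\star$ be the optimal value of (7). The variogram $M\sqrt s$ has $L=0$. Lemma 2 therefore shows that $T_n(D)$ and $L_n(D)$ are bounded, and that

$$
\begin{aligned}
&\limsup\,\big(L_n(D)+\lambda T_n(D)\big)\le v^\star&&\text{if }\lambda>0,\\
&L_n(D)\to0,\qquad\limsup T_n(D)\le v^\star&&\text{if }\lambda=0 .
\end{aligned} \tag{8}
$$

*Compactness.* Define $G_n(s)=D_{e_k}$ on $[s_{e_k},s_{e_{k+1}})$, and extend it by $D_{e_1}$ on the left and $D_{e_m}$ on the right. The total increase of $H_n-G_n$ is $L_n(D)+1/m$, and the total decrease of $G_n$ is at most $L_n(D)$.

Fix $s_0<\Delta^2$. A fraction $1-H(s_0)-o(1)>0$ of the observed entries are at least $G_n(s_0)-L_n(D)$. Lemma 3 with $g=0$ and the bound on $T_n(D)$ show that $G_n(s_0)$ is bounded. By Helly's theorem, along a subsequence $G_n$ is a difference of two nondecreasing functions that both converge pointwise on $[0,\Delta^2)$. The limit $G\ge0$ satisfies

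$$
L(G)\le\liminf L_n(D).
$$

*Convergence in measure.* Fix $\eta>0$. Since $H$ is continuous, there are finitely many rational intervals, of total $H$-mass above $1-\eta$, on each of which both monotone limits vary by at most $\eta$. On these intervals a rational step function $g$ is within $3\eta$ of $G$, and of $G_n$ for large $n$. Applying Lemma 3 to $g$ and letting $\eta\to0$ gives

$$
P_n\big(|D-G(s)|>\epsilon\big)\to0\qquad\text{for every }\epsilon>0. \tag{9}
$$

*The limit is a variogram.* Call distinct points $p_1,\dots,p_k\in U$ generic if $G$ is continuous at their squared distances. Almost every configuration is generic. A positive fraction of the sample $k$-tuples lie in any neighborhood of a generic configuration, while a vanishing fraction contain an exceptional pair in (9). Since $\mathbb D^k$ is closed,

$$
\sum_{i\ne j}a_ia_jG(\|p_i-p_j\|^2)\le0\qquad\text{whenever }\sum_ia_i=0 .
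$$

Replace each $p_i$ by $q$ nearby generic points with coefficients $a_i/q$. Shrink the clusters, and then let $q\to\infty$. This adds $G(0+)\sum_ia_i^2$ to the left-hand side. Hence $F=G-G(0+)$, with $F(0)=0$, generates an EDM on every generic configuration.

The triangle inequality for $\sqrt F$, together with $F(0+)=0$, shows that the left and right limits of $F$ agree everywhere. After a change at countably many points, $F$ is continuous and belongs to $\mathcal V$. The change preserves (9) and does not increase $L$.

*Optimality.* By (9) and Fatou's lemma, $\liminf T_n(D)\ge\mathbb EF(S)+G(0+)$. Comparison with (8) shows that $G(0+)=0$, that $F$ solves (7), and that $T_n(D)\to\mathbb EF(S)$. Finally,

$$
T_n(|D-F(s)|)=T_n(D)-T_n(F(s))+2T_n\big((F(s)-D)_+\big)\to0 .
$$

The last term vanishes by (9), because $(F(s)-D)_+\le F(s)$ is uniformly integrable. □

**Example.** For planar isotropic Gaussian data, scaled so that $S\sim\chi_2^2$, the function $H(s)=1-e^{-s/2}$ is itself a variogram. Every variogram satisfies $F\ge H-L(F)$. It follows that $H$ is the unique solution of (7) for $0\le\lambda<1$. In this range, convex NMDS converges to the infinite-dimensional feature map of a Gaussian kernel.

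## 4 Optimality conditions for recovery

By Theorem 1, recovery depends on whether the solutions of (7) are linear. The multiplier associated with a linear solution is a probability measure $\pi$, which we define in two cases.

- A value $0<\lambda<\lambda_{\max}$ is *regular* if there are $c>0$ and a finite union $A\subset[0,\Delta^2)$ of compact intervals, of total length $\lambda\mu$, such that $h>c$ almost everywhere on $A$ and $h<c$ almost everywhere off $A$. Then $\pi$ is uniform on $A$.
- The value $\lambda=0$ is *regular* if $h$ is continuous, has a finite maximum $c=h(s^\star)$, and has supremum below $c$ outside every neighborhood of $s^\star$. Then $\pi$ is the point mass at $s^\star$.

For $d=2$, $h(s)$ is proportional to the average of the autocorrelation of $f$ over a circle of radius $\sqrt s$. The autocorrelation is continuous, vanishes at infinity, and has a strict maximum at the origin. Thus $\lambda=0$ is regular with $s^\star=0$. For $d=1$, $h$ is unbounded near zero.

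Let $\sigma$ be the probability measure with density $(1-H)/\mu$. Its mean is $\kappa\mu/2$. Define

$$
\Gamma_d(t)=\int\psi_{d+2}(ts)\,d(\sigma-\pi)(s),\qquad t>0 .
$$

**Theorem 2.** *Let $\lambda$ be regular.*

*(a) If $\Gamma_d(t)<0$ for some $t$, then recovery fails. If also $d\ge2$, then for every fixed $r$, almost surely every solution sequence satisfies*

$$
\liminf_{n\to\infty}\ \inf\big\{T_n(|D-D'|): D'\in\mathbb D^n\text{ has a realization in }\mathbb R^r\big\}>0. \tag{10}
$$

*(b) If $U$ is $\mathbb R^d$ or a ball and $\Gamma_d(t)>0$ for all $t$, then recovery holds.*

*(c) For any $U$, if $\lambda>0$ and $\Gamma_1(t)>0$ for all $t$, then recovery holds.*

*Proof.* Put $G_t(s)=1-\psi_d(ts)$. By (2) and integration by parts,

$$
\frac{\mathbb EG_t(S)}{\mu}-\int G_t'\,d\pi=\frac{t}{2d}\,\Gamma_d(t). \tag{11}
$$

The best linear function in (7) is $cs$. For $\lambda>0$ its value is $\int_Ah$, which is below $\Phi(0)=1$.

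(a) Suppose that $\lambda>0$. The derivative $G_t'$ is bounded, and $\{h>c/2\}$ has finite measure. By dominated convergence and (11),

$$
\frac{d}{d\epsilon}\Phi(cs+\epsilon G_t)\Big|_{0+}=\lambda\,\mathbb EG_t(S)-\int_AG_t'\,ds<0 .
$$

If $\lambda=0$, choose $\gamma$ with $\mathbb EG_t(S)/\mu<\gamma<G_t'(s^\star)$. For small $\epsilon>0$, the function $cs+\epsilon(G_t-\gamma s)$ is a variogram with derivative at least $h$ and mean below $c\mu$.

In both cases no solution of (7) is linear, and Theorem 1 shows that recovery fails. If (10) were false, EDMs realizable in $\mathbb R^r$ would converge to $F(s)$ for a nonlinear $F\in\mathcal V$. Passing to finite configurations as in the proof of Theorem 1, every EDM generated by $F$ would be realizable in $\mathbb R^r$. This contradicts Lemma 1(c).

(b) Represent $F\in\mathcal V$ by (5). For $\lambda>0$, bound $L(F)$ below by the sum of the increments of $H-F$ over the intervals of $A$. The linear part of $F$ cancels, and (11) gives

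$$
\Phi(F)\ge\int_Ah\,ds+\lambda\mu\int\frac t{2d}\,\Gamma_d(t)\,d\nu(t).
$$

Every solution therefore has $\nu=0$ and is a nonzero linear function.

For $\lambda=0$, positivity of $\Gamma_d$ forces $s^\star>0$, and hence $d\ge3$. By (4), we may differentiate (5) under the integral at $s^\star$. Feasibility gives $F'(s^\star)\ge c$, so

$$
\mathbb EF(S)=\mu F'(s^\star)+\mu\int\frac t{2d}\,\Gamma_d(t)\,d\nu(t)\ge c\mu,
$$

with equality only for $F=cs$. In both cases Theorem 1 gives recovery.

(c) Repeat the argument for $\lambda>0$ with the representation in Lemma 1(b). □

Solution sequences include near-minimizers. Thus (10) implies that no sequence of EDMs of bounded embedding dimension comes within $o(\lambda_n)$ of the optimum of (6).

**Corollary 1.** *For $d\le2$ and $\lambda=0$, recovery fails for every density satisfying the assumptions of Section 3.1.*

*Proof.* For $d=2$ we have $s^\star=0$, so $\Gamma_2<0$. For $d=1$, no linear function is feasible in (7). □

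When $A$ is an interval, one moment comparison settles the test for all small $t$.

**Lemma 4.** *Let $\pi$ be uniform on $[a,b]$, where $a=b$ is allowed, and let $q\ge1$ be an integer.*

*(a) If $a+b<\kappa\mu$, then $\Gamma_q(t)<0$ for small $t$.*

*(b) If $a+b\ge\kappa\mu$, then $\Gamma_q(t)>0$ whenever $0<tb\le z_{q+4}$.*

*Proof.* (a) By (2) and dominated convergence, $\Gamma_q(t)/t\to(a+b-\kappa\mu)/(4(q+2))$.

(b) Let $k(s)=\psi_{q+2}(\min\{ts,z_{q+4}\})$. By (2) and $z_{q+6}>z_{q+4}$, this function is nonincreasing and convex, and it is strictly convex on $[0,b]$. It lies below $\psi_{q+2}(ts)$, with equality on $[0,b]$.

The density of $\sigma$ decreases. Hence $\sigma-\pi$ is nonpositive on an interval $[a',b]$ and nonnegative outside it. Let $\ell$ be the affine function that agrees with $k$ at $a'$ and $b$, or the tangent if $a'=b$. Then

$$
\Gamma_q(t)\ge\int(k-\ell)\,d(\sigma-\pi)+\int\ell\,d(\sigma-\pi).
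$$

The first term is positive, because the signs of $k-\ell$ and $\sigma-\pi$ agree and $k$ is strictly convex on $[0,b]$. The second is the slope of $\ell$ times $(\kappa\mu-a-b)/2$, so it is nonnegative. □

For $\lambda>0$ and $A=[a,b]$, identity (11) shows that $\Gamma_q(t)>0$ is equivalent to

$$
\psi_q(ta)-\psi_q(tb)<\lambda\,\mathbb E\big(1-\psi_q(tS)\big). \tag{12}
$$

The left-hand side is at most $1+\beta_q$.

## 5 Recovery thresholds

### 5.1 Planar data

**Theorem 3.** *Let $d=2$, and suppose that $h$ is strictly decreasing on $(0,\Delta^2)$. This holds for every log-concave $f$.*

*(a) If $0\le\lambda<\kappa$, then recovery fails and (10) holds.*

*(b) If $U$ is the plane or a disc and $\kappa\le\lambda<\lambda_{\max}$, then recovery holds.*

*(c) For any $U$, if $2\kappa\le\lambda<\lambda_{\max}$, then recovery holds.*

*Proof.* The autocorrelation of a log-concave density is log-concave and has a strict maximum at zero. It therefore decreases strictly along rays while it is positive, and so does $h$.

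Every $\lambda<\lambda_{\max}$ is regular with $a=0$ and $b=\lambda\mu$, and $\kappa<\lambda_{\max}$. Part (a) follows from Lemma 4(a) and Theorem 2(a).

For (b) and (c) we verify (12), with $q=2$ and $q=1$ respectively. Rescale $S$ so that $t=1$, and put $x=\sqrt b$. Since $h$ decreases, $S$ has the law of $WV$, where $V$ is uniform on $[0,1]$ and independent of $W$. Thus $\mathbb EW=2\mu$ and $\mathbb EW^2=3\kappa\mu^2$.

Let $g(w)=\mathbb E(1-\psi_q(wV))$. Suppose that $g(w)\ge wk(w)$ for a convex nonincreasing function $k$. Jensen's inequality for the size-biased law of $W$ gives

$$
\lambda\,\mathbb E(1-\psi_q(S))\ge2b\,\frac{\mathbb E[Wk(W)]}{\mathbb EW}\ge2b\,k\Big(\frac{3\kappa b}{2\lambda}\Big). \tag{13}
$$

(b) Here $g=1-\psi_4$. Take $k(w)=0.97/(w+4)$ for $w\ge28$, continued by its tangent line on $[0,28]$.

On $[0,z_4]$ the function $g$ is concave, so $g(w)/w\ge1/z_4>1/14.7>k(0)$. The tabulated extrema of $2J_1(y)/y$ show that it is below $0.065$ for $y^2\ge z_4$, and below $0.03$ for $y\ge10.2$. These bounds give $g(w)\ge0.97w/(w+4)\ge wk(w)$ for $w\ge z_4$.

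By Lemma 4(b), we may assume that $x>j_{2,1}>5.13$. The right-hand side of (13) is then at least $1.94b/(1.5b+4)$. For $5.13\le x\le9$ this exceeds $1.17$, while $1-J_0(x)<1.14$. For $x\ge9$ it exceeds $1.25$, while $1-J_0(x)<1.25$. This proves (12).

(c) With $w=y^2$,

$$
g(w)=1-\frac{2(y\sin y+\cos y-1)}{y^2}\ge\frac{w}{(1+\sqrt{1+w})^2},
$$

because $y\sin y+\cos y\le\sqrt{1+y^2}$. Apply (13) with $k(w)=(1+\sqrt{1+w})^{-2}$. Since $\lambda\ge2\kappa$, it suffices to prove

$$
|\sin(x/2)|\cdot\frac{1+\sqrt{1+3x^2/4}}{x}<1 .
$$

By Lemma 4(b), we may assume that $x>j_{3/2,1}>4.49$. On $[4.49,8]$ the two factors are below $0.79$ and $1.12$. For $x>8$ the second factor is below one. □

The interval in (c) is nonempty for the uniform distribution on every planar convex body. Along each ray, its autocorrelation is a mixture of the functions $(l-r)_+$ over chord lengths $l\le\Delta$. Hence

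$$
\kappa\mu\le\max_{l\le\Delta}\frac{\int_0^lr^5(l-r)\,dr}{\int_0^lr^3(l-r)\,dr}=\frac{10}{21}\Delta^2 .
$$

For the uniform disc, recovery fails on $[0,5/3)$ and holds on $[5/3,4)$. For the uniform square, it fails on $[0,1.7)$ and holds on $[3.4,6)$.

### 5.2 Gaussian data

Put $\lambda_1^\star=3$, $\lambda_2^\star=2$, and $\lambda_d^\star=0$ for $d\ge6$. For $d=3,4,5$, let $\lambda_d^\star$ be the positive solution of

$$
\lambda d\,\coth\frac{\lambda d}{2(d-2)}=d+2. \tag{14}
$$

**Theorem 4.** *For isotropic Gaussian data in $\mathbb R^d$, recovery holds if $\lambda\ge\lambda_d^\star$ and fails if $\lambda<\lambda_d^\star$. In particular, the hard-margin problem recovers the sample if and only if $d\ge6$.*

*Proof.* Scale so that $S\sim\chi_d^2$. Then

$$
\mu=d,\qquad\kappa\mu=d+2,\qquad h(s)\propto s^{d/2-1}e^{-s/2},\qquad\mathbb E\psi_d(tS)=e^{-t/2}.
$$

Corollary 1 covers $d\le2$ with $\lambda=0$. In all other cases $\lambda$ is regular, and $\pi$ is uniform on an interval $[a,b]$ of length $\lambda d$.

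For $d\le2$ we have $a=0$. For $d\ge3$, the equation $h(a)=h(b)$ says that the logarithmic mean of $a$ and $b$ is $d-2$. Consequently,

$$
\int s^{-1}d\pi=\frac1{d-2},\qquad ab\le(d-2)^2, \tag{15}
$$

and $a+b$ is the left-hand side of (14). This quantity increases with $\lambda$, starting from $2(d-2)$. In every dimension, therefore, $a+b\ge d+2$ exactly when $\lambda\ge\lambda_d^\star$. Lemma 4(a) gives failure below the threshold.

Now let $\lambda\ge\lambda_d^\star$ and put $u=t/2$. By Lemma 4(b) and (3), it remains to prove $\Gamma_d(t)>0$ when $ub>2.9(d+2)$.

*The case $d\le4$.* The right-hand side of (12) satisfies

$$
\lambda(1-e^{-u})\ge\frac{1-a/b}{d}\cdot b\big(1-e^{-2.9(d+2)/b}\big).
$$

Both factors on the right are nondecreasing in $\lambda$. At $\lambda_d^\star$ we have $b\le d+2$, so their product exceeds $0.94\lambda_d^\star$. For $d=1,2,3,4$ this is at least $2.8$, $1.8$, $1.5$ and $1.2$. Each value exceeds $1+\beta_d$.

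*The case $d\ge5$.* By (4) and (15),

$$
u\,\Gamma_d(2u)\ge1-e^{-u}-\frac{0.535\,d}{d-2}.
$$

This is positive for $u\ge u_0$, where $u_0=2.3$ if $d\in\{5,6\}$ and $u_0=1.4$ if $d\ge7$. That settles $\lambda=0$, since then $b=d-2$ and $u>2.9$.

For $\lambda>0$ and $u<u_0$, we use (15) and $ub>2.9(d+2)$ to obtain

$$
\lambda(1-e^{-u})=\frac{ub}{d}\Big(1-\frac ab\Big)\frac{1-e^{-u}}u\ge\frac{2.9(d+2)}d\bigg(1-\Big(\frac{(d-2)u_0}{2.9(d+2)}\Big)^2\bigg)\frac{1-e^{-u_0}}{u_0}.
$$

The last expression exceeds $1.27$ for $d\in\{5,6\}$ and $1.19$ for $d\ge7$. Since $1+\beta_d<1.14$, inequality (12) holds. Theorem 2(b) completes the proof. □

In practice, the solution is usually reduced to its leading principal components. The threshold is the same for this procedure.

**Corollary 2.** *Theorem 4 remains true if each $D$ is replaced by the EDM of its leading $d$ principal components.*

*Proof.* Suppose that EDMs $D$ satisfy $T_n(|D-F(s)|)\to0$ for some $F\in\mathcal V$. Let $Y$ and $Y^F$ be the centered Gram matrices of $D$ and $F(s)$. Double centering shows that $Y-Y^F$ tends to zero in mean, both over all entries and over the diagonal. The inequality $Y_{ij}^2\le Y_{ii}Y_{jj}$ gives uniform integrability, so $\|Y-Y^F\|_F/n\to0$.

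If $F$ is linear, $Y^F$ has rank $d$ and $\mathbf{tr}(Y-Y^F)=o(n)$. The discarded components then have trace $o(n)$, and recovery is preserved.

Suppose instead that $\lambda<\lambda_d^\star$, and that the reduced EDMs have vanishing error along a subsequence. By Theorem 1, we may assume that $D$ converges to $F(s)$ with $F$ nonlinear. Apply the first paragraph also to the normalized reduced EDMs. It shows that the leading eigenspace of $Y$ approaches the span of the coordinates of the sample.

In the limit, the integral operator with the doubly centered kernel $F(\|x-x'\|^2)$ therefore preserves the linear functions. With the Gaussian centered at zero, this means that $x\mapsto\mathbb E[F(\|x-x_1\|^2)x_1]$ is affine. By Gaussian integration by parts, the convolution of $F(\|\cdot\|^2)$ with $f$ is a quadratic polynomial. Gaussian convolution is injective on continuous functions of polynomial growth, and it maps the quadratic polynomials onto themselves. Hence $F$ is linear, a contradiction. □

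### 5.3 A parameter rule in every dimension

**Theorem 5.** *Let $d\ge2$ and $U=\mathbb R^d$. Suppose that $h$ is continuous, strictly increasing up to a mode, which may be zero, and strictly decreasing afterwards. Then recovery holds for every $\lambda\ge6\kappa$.*

*Proof.* The value $\lambda$ is regular with $A=[a,b]$, and $a+b\ge\lambda\mu\ge\kappa\mu$. Since $h$ increases up to its mode, the mode is at most $2\mu$. Thus $b\le(\lambda+2)\mu\le4\lambda\mu/3$. By Lemma 4(b) and (3), we may assume that $tb>5.8(d+2)$.

The facts in Section 2 give $1-\psi_d(u)\ge(1-\beta_d)u/(u+2d)$. Jensen's inequality for the size-biased law of $S$ yields

$$
\lambda\,\mathbb E(1-\psi_d(tS))\ge\frac{1-\beta_d}{\kappa/\lambda+2d/(\lambda t\mu)}\ge\frac{1-\beta_d}{\frac16+\frac{4d}{8.7(d+2)}} .
$$

This exceeds $1.48$ for $d=2$ and $1.24$ for $d\ge3$. In both cases it exceeds $1+\beta_d$, so (12) holds and Theorem 2(b) applies. □

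## 6 Conclusions

For large random samples, convex NMDS selects a transformation of the true distances, and the trace weight determines whether that transformation is linear. For planar log-concave data with full support, the critical coefficient of $\mathbf{tr}\,Y$ is asymptotically $2\kappa/n$. Below it, the solution is far from every EDM of bounded embedding dimension, so a fixed-rank truncation as in [9] cannot return an optimum of the regularized problem. For each fixed $\lambda\ge\kappa$, the convex problem recovers the configuration without a rank constraint.

The results are asymptotic and give no convergence rate. They do not cover noisy rankings, independently sampled comparisons, or $\lambda_n\to\infty$. For general convex planar supports, the range $\kappa\le\lambda<2\kappa$ remains open.
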